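# Hard Thresholding without Restricted Isometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for iterative hard thresholding with structured random matrices rest on the restricted isometry property (RIP). For partial Hadamard matrices, the RIP costs a logarithmic factor more measurements than $\ell_1$-minimization needs to recover a given signal. We remove this factor. The algorithm is iterative hard thresholding with a decreasing, slightly randomized threshold, and all iterations use the same measurements. There are two conclusions.

**Sample Complexity.** For every bounded orthonormal system and every $K$-sparse signal in dimension $d$, the iterates converge linearly from $O(K\log d)$ random measurements, and they are stable under noise. The sensing matrix may have $K$-sparse vectors in its kernel at this sample size.

**Phase Transition.** When $K=d^{o(1)}$ and the entries have modulus one, $(2+\varepsilon)K\log d$ measurements suffice. This is the constant of $\ell_1$-minimization with Gaussian matrices. On this class of ensembles, no thresholding iteration with $o(K)$ false positives has a smaller constant.

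## 1 Introduction

A $K$-sparse signal $x^\star\in\mathbb C^d$ can be recovered from $n\ll d$ linear measurements by convex programming, or by thresholding methods such as IHT [BD09], CoSaMP [NT09] and HTP [Fou11]. Thresholding is most attractive when the sensing matrix $A$ has a fast transform, as partial Fourier and Hadamard matrices do. Yet for these matrices its theory has lagged behind that of convex programs.

For a fixed signal, $\ell_1$-minimization needs only $O(K\log d)$ random Fourier samples [CRT06]. The RIPless theory of Candès and Plan [CP11] extends this to all isotropic ensembles with bounded entries. Thresholding algorithms are instead analyzed through the RIP. A line of work [RV08, Bou14, HR16] reduced its cost to $O(K\log^2K\log d)$ rows, and [BIK26] recently reached $O(K\log K\log d)$ for Fourier and Hadamard matrices. This route cannot close the gap. When $K$ and $d/K$ are not too small, a partial Hadamard matrix has a $K$-sparse vector in its kernel unless $n=\Omega(K\log K\log(d/K))$ [BLLMR19].

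Less is known without the RIP. Kunis and Rauhut [KR08] analyzed one-step thresholding, whose sample size depends on the dynamic range, and the first step of orthogonal matching pursuit. Indyk and Kapralov [IK14] used $O(K\log d)$ specially structured Fourier samples, with a constant that grows exponentially in the dimension of the transform. Closest to our work, Nakos, Song and Wang [NSW19] reuse independent Fourier samples by rounding the iterates to randomly shifted grids. They need $O(K\log K\log d)$ samples.

Shen and Li [SL18] found the exact worst-case expansion of the hard thresholding operator. They asked whether thresholding can keep its speed under conditions as mild as those of convex programs, and whether it has a sharp phase transition. We study both questions for bounded ensembles. The benchmark is $2K\log d$, known in the very sparse Gaussian case for $\ell_1$ methods [DT09, Wai09] and for orthogonal matching pursuit [FR12].

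To see the difficulty, put $G=I-A^*A$. A gradient step from $x$ gives the proxy
$$b=x^\star+G(x-x^\star).$$
Suppose that $x$ is supported on the true support and is within $\lambda$ of $x^\star$ in each coordinate. If $x$ were independent of $A$, the other entries of $b$ would be at most about $\lambda\sqrt{2K\log d/n}$. The threshold could then be lowered as soon as $n>2K\log d$. But $x$ depends on $A$, and the columns of a Fourier matrix on and off the support depend on each other. A bound that holds for all sparse $x$ leads back to the RIP.

### 1.1 Summary of Contributions

1. We show that $O(K\log d)$ rows give a near isometry on the true support together with any $O(K/\log n)$ further coordinates (Theorem 1).

2. We prove that hard thresholding with randomized thresholds converges linearly from $O(K\log d)$ measurements, with leading constant $2$ (Theorem 2). Deterministic Lipschitz rules, such as soft and firm thresholding, obey the same bound over any polynomial number of iterations in $n$ (Theorem 3). Theorem 4 is a matching converse for the constant.

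3. We give a principle for sample reuse (Proposition 5). It compares a batch iteration with two stochastic iterations that touch disjoint sets of samples.

### 1.2 Notation

The set $S$ has size $K\ge1$ and contains the support of $x^\star$. For an index set $J$, the vector $u_J$ agrees with $u$ on $J$ and vanishes elsewhere, and $\mathbb C^J$ is the space of such vectors. We write $G_{SS}$ for the principal submatrix of $G$ on $S$. An unmarked norm is the Euclidean or operator norm. The letter $\mathrm C$ denotes absolute constants.

### 1.3 Roadmap

Section 2 states the isometry bound. Section 3 gives the algorithm and the main results, and Section 4 explains sample reuse. Section 5 lists open problems. All proofs are in the appendix.

## 2 The Key Bound

We make the following assumption on the sensing matrix.

**(A1)** The rows of $A$ are $a_i^*/\sqrt n$, where $a_1,\dots,a_n$ are independent copies of a random vector $a\in\mathbb C^d$ with $\mathbb E\,aa^*=I$ and $\|a\|_\infty^2\le\mu$.

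Necessarily $\mu\ge1$. Random Fourier, Hadamard and sign measurements have $\mu=1$. For a real number $m>0$, define a norm and its dual by
$$\|u\|_{S,m}=\|u\|+\frac{\|u_{S^c}\|_1}{\sqrt m},\qquad \|h\|_*=\max_{\|u\|_{S,m}\le1}|u^*h|.$$
Note that $\|h_S\|\le\|h\|_*$.

**Theorem 1.** *Assume (A1) and let $\delta\in(0,1)$. If*
$$n\ge \mathrm C\,\delta^{-4}\mu\,\big(K+m\log(4d)\big)\log(2n),$$
*then with probability at least $1-n^{-2}$,*
$$\|Gu\|_*\le\delta\|u\|_{S,m}\qquad\text{for all }u\in\mathbb C^d.\tag{2.1}$$

**Remark.** This is a form of the weak RIP of [CP11, Theorem 2.7], which needs order $\mu\max\{K\log d,\ m\log^5d\}$ rows. Our application requires $m$ of order $K/\log n$, so it cannot afford any additional logarithm.

*Proof (Sketch).* An online learner approximates the numbers $a_i^*u$ to finer and finer precision, and its list of mistakes encodes $u$. A single potential pays for the mistakes at all precisions. A union bound over the lists finishes the proof, which is given in Appendix B. ∎

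Covering by mistake bounds appears in [Zha02], and the decomposition into amplitude levels in [Bou14, HR16]. Paying for all levels with one entropy potential is the entropic descent method of [BIK26]. We add a Euclidean potential, which removes the factor $\log d$ from the cost of $S$.

## 3 Implications for Compressed Sensing

We observe $y=Ax^\star+e$, where $x^\star$ is fixed and $e=n^{-1/2}(e_1,\dots,e_n)$.

**(A2)** The pairs $(a_i,e_i)$ are independent and identically distributed, and $\mathbb E|e_1|^2\le\sigma^2$. We put $\vartheta=\mathbb E[a_1e_1]$.

Independent centered noise has $\vartheta=0$. A non-sparse tail $x'$ of the signal can be absorbed into the noise, and it then contributes $x'$ to $\vartheta$.

### 3.1 Iterative Hard Thresholding

> **Algorithm 1 (Dithered iterative hard thresholding).** Fix $\lambda_0>0$, $\rho\in(0,1)$ and $B>1$. Set $x^0=0$ and $\lambda_t=\rho^t\lambda_0$. For $t=1,2,\dots$, compute
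> $$b^t=x^{t-1}+A^*(y-Ax^{t-1}),\tag{3.1}$$
> $$x_j^t=b_j^t\,\mathbf 1\{|b_j^t|>\theta_j^t\lambda_t\},\tag{3.2}$$
> where the $\theta_j^t$ are uniform on $[1,B]$ and independent of each other and of the data.

Each entry is either kept unchanged or set to zero, and $B$ may be arbitrarily close to $1$. An iteration multiplies once by $A$ and once by $A^*$. The sparsity $K$ is not an input.

**Theorem 2 (Main theorem).** *Assume (A1) and (A2), and let $\varepsilon\in(0,1)$. There is a constant $C_0$, depending only on $\mu,B,\rho,\varepsilon$, with the following property. Put*
$$\Lambda=\log d+C_0\log(2n),\qquad \lambda_{\min}=C_0\Big(\sigma\sqrt{\mu\Lambda/n}+\|\vartheta\|_\infty\Big).$$
*Suppose that $\lambda_0\ge\|x^\star\|/\sqrt K$ and*
$$n\ge(2+\varepsilon)(B/\rho)^2\mu K\Lambda.\tag{3.3}$$
*Then, with probability at least $1-1/n-\Pr(\|e\|>\sigma)$, the following holds for all $t\ge1$ with $\lambda_t\ge\lambda_{\min}$:*
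$$\|x^t-x^\star\|\le(1+\varepsilon)B\sqrt K\,\lambda_0\rho^t,\qquad |\operatorname{supp}(x^t)\setminus S|\le\frac K{\log(2n)}.\tag{3.4}$$

**Remark (Sample size).** For fixed $\mu$, condition (3.3) is met with $n=O(K\log d)$ for every $K$. For the Hadamard ensemble with $K=\sqrt d$, the matrix then has $K$-sparse null vectors [BLLMR19]. Hence neither the RIP nor restricted strong convexity is available, and no algorithm recovers all $K$-sparse signals from the same matrix.

**Remark (Leading constant).** Let $\mu=1$ and $\log K=o(\log d)$, and take $B$ and $\rho$ close to $1$. Then $(2+\varepsilon)K\log d$ measurements suffice for any fixed $\varepsilon>0$ and all large $d$. Nothing is assumed about the support, signs or dynamic range of the signal.

**Remark (Noise).** Without noise we take $\sigma=0$, so (3.4) holds for all $t$ and $x^t\to x^\star$. With independent centered noise and $\lambda_1\geq\lambda_{\min}$, stopping at $\lambda_{\min}$ gives the error $O(\sigma\sqrt{K\log(dn)/n})$.

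### 3.2 Lipschitz Thresholding Rules

A Lipschitz rule needs no randomization.

**Theorem 3.** *Let $B\ge1$, and let $\varphi:\mathbb C\to\mathbb C$ be $L$-Lipschitz. Suppose that $\varphi(z)=0$ for $|z|\le1$, and that $|\varphi(z)|\le|z|$ and $|\varphi(z)-z|\le B$ for all $z$. Replace (3.2) by $x_j^t=\lambda_t\varphi(b_j^t/\lambda_t)$. For every $T\ge1$, Theorem 2 holds for the iterations $t\le T$, with $\Lambda=\log(dT)+C_0\log(2n)$ and with $C_0$ depending also on $L$.*

Soft thresholding is the case $B=L=1$. Firm thresholding, which replaces the jump of the hard rule by a steep ramp, is also covered.

### 3.3 Tightness

The term of order $K\log K$ in (3.3) is needed by any algorithm, by the comb example of [CRT06]. In the Hadamard ensemble, the indicator of a subspace of size $K$ gives $y=0$ with probability $(1-1/K)^n$. A failure probability of $1/n$ therefore forces $n=\Omega(K\log K)$.

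The next result concerns the constant $2$. Call $x^0=0,x^1,x^2,\dots$ a *$B$-thresholding sequence* if there are numbers $\lambda_t$ such that, with $b^t$ as in (3.1),
$$|x_j^t|\le|b_j^t|,\qquad x_j^t=0\ \text{ if }|b_j^t|<\lambda_t,\qquad x_j^t\ne0\ \text{ if }|b_j^t|>B\lambda_t.$$
The thresholds may depend on the data in any way. This covers all the rules above, and it covers the top-$k$ operator with $B=1$.

**Theorem 4.** *Fix $c\in(0,2)$ and $1\le B<\sqrt{2/c}$. Let $a$ be uniform on $\{\pm1\}^d$, let $x^\star$ be the indicator of $S$, and let $e=0$. Suppose that $d\to\infty$, $\log d\le K=d^{o(1)}$ and $n=\lfloor cK\log d\rfloor$. Let $m=o(K)$ be a positive integer. With probability tending to one, every $B$-thresholding sequence has the following property: as long as its iterates have at most $m$ nonzeros outside $S$, they have at most $m$ nonzeros in $S$.*

Thus, for random signs, thresholding with $o(K)$ false positives has a phase transition at $2K\log d$. By Theorem 2, no ensemble with $\mu=1$ needs more.

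## 4 Sample Reuse through Stochastic Iterations

Write $\xi(v)=Gv+A^*e$, so that $b^{t+1}=x^\star+\xi(x^t-x^\star)$. For $v\in\mathbb C^S$, the vector $\xi(v)$ agrees off $S$ with $A^*(e-Av)$.

The next proposition concerns any Lipschitz iteration confined to $S$. After a correction of relative size $O(\sqrt{\mu K/n})$, its residual obeys the same bound off $S$ as it would with fresh samples.

**Proposition 5.** *Assume (A1) and (A2). Let $\eta,\rho\in(0,1)$, $L\ge1$, $0<\delta\le\rho/(2L)$ and $\Lambda>0$, and suppose that $n\ge(192L/(\eta^2\rho))^2\mu K$. Fix $t\ge0$, $L$-Lipschitz maps $\Phi_1,\dots,\Phi_t:\mathbb C^S\to\mathbb C^S$, and $v^0\in\mathbb C^S$ with $\|v^0\|\le R_0$. Define*
$$v^k=\Phi_k\big(\xi(v^{k-1})_S\big),\quad R_k=\rho^kR_0,\quad V=(1+\delta)R_t+\sigma,\quad D=\frac{64LV}{\eta\rho}\sqrt{\frac{\mu K}n}.$$
*Outside an event of probability $20de^{-\Lambda}/\eta$, the following holds. If*
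$$\|G_{SS}\|\le\delta,\qquad\|e\|\le\sigma,\qquad\|v^k\|\le R_k\ \text{ for all }k\le t,\tag{4.1}$$
*then there is $g\in\mathbb C^n$ with $\|g\|\le2D$ and*
$$\big\|\big(A^*(e-Av^t-g)\big)_{S^c}\big\|_\infty\le\|\vartheta\|_\infty+(1+\eta)^2V\sqrt{2\mu\Lambda/n}.\tag{4.2}$$

*Proof (Sketch).* Run the same iteration with mini-batches whose sizes decrease geometrically into the past. Since the iteration contracts, this run ends near $v^t$. It touches only a small fraction of the samples, and the others are fresh for it. A second run, coupled so that it avoids the samples of the first, takes care of that fraction. See Appendix D. ∎

The argument is related to cross-fitting [Sch86] and to leave-one-out analysis [MWCC20, DC20]. The stochastic runs appear only in the proof.

Theorem 2 follows by combining Proposition 5 with Theorem 1. The correction $g$ can create only $O(K/\Lambda)$ false positives, and Theorem 1 tolerates order $K/\log n$ of them.

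## 5 Conclusion and Open Problems

For a fixed signal and any bounded orthonormal system, thresholding iterations reach the $O(K\log d)$ sample size of convex programming. In the very sparse regime with unimodular entries, they also reach the Gaussian constant $2$.

Our proof needs a randomized threshold or a Lipschitz rule. It remains open whether IHT with the deterministic top-$k$ operator, CoSaMP or HTP succeeds from $O(K\log d)$ measurements. The constant $C_0$ is very large, and the sharp threshold for $K=d^{\Omega(1)}$ is unknown. Finally, Theorem 4 does not cover iterations with order $K$ false positives.

## Appendix A: Technical Lemmas

The first lemma uses an elementary inequality from [Del09].

**Lemma 6.** *Let $Y_1,\dots,Y_N$ be i.i.d. complex random variables with $N\,\mathbb E|Y_1|^2\le W$. For $\eta\in(0,1)$ and $x>0$,*
$$\Pr\Big(\Big|\sum_iY_i\Big|>N|\mathbb EY_1|+(1+\eta)\sqrt{2Wx}\ \text{ and }\ \sum_i|Y_i|^2\le W\Big)\le\frac5\eta e^{-x}.$$

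*Proof.* We may assume $W>0$. The function $\log(1+z+z^2/3)-z+z^2/6$ has derivative $z^3/(9+9z+3z^2)$, so it is nonnegative. Hence every real square-integrable $X$ satisfies
$$\mathbb E\exp(X-X^2/6)\le\exp(\mathbb EX+\mathbb EX^2/3).$$
Apply this to $X_i=\sqrt{2x/W}\operatorname{Re}(\omega Y_i)$ with $|\omega|=1$. By Markov's inequality, the event
$$\operatorname{Re}\Big(\omega\sum_i(Y_i-\mathbb EY_i)\Big)>\sqrt{2Wx},\qquad\sum_i|Y_i|^2\le W$$
has probability at most $e^{-x}$. Take a union bound over the $q$-th roots of unity, where $q=\lceil4/\eta\rceil$, and use $\cos(\pi/q)\ge1/(1+\eta)$. ∎

**Lemma 7.** *Let $\lambda>0$ and $0<\gamma\le\eta<1/2$. Suppose that $b$ agrees off $S$ with $f+h$, where $\|f\|_\infty\le(1-2\eta)\lambda$ and $\|h\|_*\le\gamma\sqrt m\lambda$. Then $F=\{j\notin S:|b_j|>\lambda\}$ satisfies*
$$|F|\le m,\qquad\|b_F\|_{S,m}\le2(\gamma/\eta)\sqrt m\lambda.$$

*Proof.* On $F$ we have $|h_j|\ge2\eta|b_j|\ge2\eta\lambda$, so $\|h_F\|_1\le\|h_F\|^2/(2\eta\lambda)$. Therefore
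$$\|h_F\|^2\le\|h\|_*\|h_F\|_{S,m}\le\gamma\sqrt m\lambda\|h_F\|+\tfrac12\|h_F\|^2.$$
It follows that $\|b_F\|\le\|h_F\|/(2\eta)\le(\gamma/\eta)\sqrt m\lambda$. Now use $\lambda^2|F|\le\lambda\|b_F\|_1\le\|b_F\|^2$. ∎

**Lemma 8.** *Assume (A1). Put $\ell=\log(2n)$, and suppose that $K\ge\ell$ and $n\ge\mu K\ell$. Let $X\in[-1,1]^S$ have independent centered coordinates, conditionally on a $\sigma$-field that determines $A$. With probability at least $1-3n^{-3}$,*
$$\|G_{SS}X\|\le\mathrm C\Big(\sqrt{\mu K^2/n}+\sqrt{\mu K\ell^2/n}\Big).$$

*Proof.* We use three standard inequalities, each with failure probability $n^{-3}$.

First, the matrix Bernstein inequality [CP11, Lemma 2.1] gives
$$\Pr(\|G_{SS}\|\ge x)\le2K\exp\Big(-\frac{nx^2}{2\mu K(1+x/3)}\Big).$$
Thus $\|G_{SS}\|\le\mathrm C\sqrt{\mu K\ell/n}$.

Second, let $Z_i$ be i.i.d. centered Euclidean vectors with $\|Z_i\|\le M$ and with variance at most $w$ in every direction. By Bousquet's inequality [BLM13, Theorem 12.5], with probability at least $1-e^{-x}$,
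$$\Big\|\sum_{i\le n} Z_i\Big\|\le\mathrm C\big(\sqrt{n\mathbb E\|Z_1\|^2}+\sqrt{nwx}+Mx\big).$$
Take $Z=a_Sa_S^*-I_S$ with the Frobenius norm. Then $\mathbb E\|Z\|_F^2\le\mu K^2$, and we may take $M=2\mu K$. We may take $w=\mu K$, because $\mathbb E|a_S^*Ua_S|^2\le\mu K\|U\|_F^2$ for every matrix $U$. Our hypotheses now give $\|G_{SS}\|_F\le\mathrm C\sqrt{\mu K^2/n}$.

Third, a convex $1$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $x$ with probability at most $e^{-x^2/8}$ [BLM13, Theorem 6.10]. Applied conditionally, this gives $\|G_{SS}X\|\le\|G_{SS}\|_F+\mathrm C\sqrt\ell\,\|G_{SS}\|$. ∎

## Appendix B: Proofs for Section 2

### B.1 Proof of Theorem 1

Put $\alpha=\delta/90$ and $\Gamma=\mu(K+m\log(4d))$. Let $\mathcal U$ be the unit ball of $\|\cdot\|_{S,m}$, so that $|a^*u|\le\sqrt\Gamma$ for $u\in\mathcal U$. Let $A'$ be an independent copy of $A$, built from $a_{n+1},\dots,a_{2n}$. In Steps 1–3 the vectors $a_1,\dots,a_{2n}$ are fixed.

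**Step 1: encoding.** Let $\mathcal Z$ consist of the $4d$ vectors whose only nonzero entry is $\sqrt{2m}\,\omega$, with $\omega^4=1$. For $u\in\mathcal U$, the vector $u_{S^c}$ is the mean of some distribution $\pi^\star$ on $\mathcal Z$.

We maintain $w\in\mathbb C^S$, initially zero, and a distribution $\pi$ on $\mathcal Z$, initially uniform. They define the approximation $\hat u=w+\mathbb E_\pi z$. Let $\tau_l=2^{-l}\sqrt\Gamma$. We run phases $l=1,2,\dots$, ending with the first $l$ for which $\tau_l^2\le\alpha$.

In phase $l$, put $\gamma_l=\alpha\tau_l/\sqrt2$ and $\beta=\gamma_l/(2\mu)$. While some $c=\omega a_i$, with $i\le2n$ and $\omega^4=1$, satisfies $\operatorname{Re}c^*(u-\hat u)>\gamma_l$, record $(i,\omega)$ and update
$$w\leftarrow w+\frac\beta Kc_S,\qquad\pi(z)\leftarrow\frac{\pi(z)\exp\big(\beta\operatorname{Re}(c^*z)/(2m)\big)}{\text{normalization}}.$$
At the end of the phase, record a separator and put $u^l=\hat u$.

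Consider the nonnegative potential
$$\Psi=\frac K2\|u_S-w\|^2+2m\,\mathrm{KL}(\pi^\star\,\|\,\pi).$$
Initially $\Psi\le2\Gamma/\mu$. An update lowers the first term by at least $\beta\operatorname{Re}c^*(u_S-w)-\beta^2\mu/2$. By Hoeffding's lemma, it lowers the second by at least $\beta\operatorname{Re}c^*(u_{S^c}-\mathbb E_\pi z)-\beta^2\mu/2$. The total decrease is at least $\beta\gamma_l-\beta^2\mu=\alpha^2\tau_l^2/(8\mu)$.

Hence phase $l$ ends after some number $M_l$ of updates, and $\sum_lM_l\tau_l^2\le16\Gamma/\alpha^2$. Let $N_l=\sum_{k\le l}(M_k+1)$ be the length of the record through phase $l$. Summing geometric series and using the stopping rule, we obtain
$$\sum_lN_l\tau_l^2\le22\Gamma/\alpha^2,\qquad\max_{i\le2n}|a_i^*(u-u^l)|\le\alpha\tau_l.\tag{B.1}$$

**Step 2: levels.** Assign $i$ to the first level $l$ with $|a_i^*u^l|\ge\tau_l$, if there is one. Let $h_l(i)=|a_i^*u^l|^2$ if $i$ has level $l$, and $h_l(i)=0$ otherwise. The record through phase $l$ determines both $l$ and $h_l$.

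Put $q_i=|a_i^*u|^2$ and $h=\sum_lh_l$. An index of level $l$ has $\sqrt{q_i}\le(1+\alpha)\tau_{l-1}$ and $|\sqrt{q_i}-\sqrt{h(i)}|\le\alpha\sqrt{h(i)}$. An unassigned index has $q_i\le2\alpha$. Consequently
$$h_l\le9\tau_l^2,\qquad h(i)\le2q_i,\qquad|q_i-h(i)|\le6\alpha q_i+2\alpha.\tag{B.2}$$

**Step 3: union bound.** Let $g_1,\dots,g_n$ be independent random signs, and put $g_{n+i}=-g_i$. For a fixed $h_l$, Hoeffding's inequality shows that with probability at least $1-2e^{-x}$,
$$\Big|\sum_ig_ih_l(i)\Big|\le\Big(18\tau_l^2x\sum_ih_l(i)\Big)^{1/2}\le\alpha\sum_ih_l(i)+5\tau_l^2x/\alpha.$$
There are at most $(9n)^N$ records of length $N$. For each of them take $x=4N\log(9n)$. The total failure probability is at most $n^{-2}/2$. Outside this event, (B.1), (B.2) and the hypothesis on $n$ give, for all $u\in\mathcal U$,
$$\Big|\sum_ig_iq_i\Big|\le8\alpha\sum_iq_i+4\alpha n+440\,\Gamma\log(9n)/\alpha^3\le8\alpha\sum_iq_i+5\alpha n.$$

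**Step 4: removing the copy.** Swapping $a_i$ and $a_{n+i}$ preserves the joint law. So, with probability at least $1-n^{-2}/2$, all $u\in\mathcal U$ satisfy
$$\big|\|Au\|^2-\|A'u\|^2\big|\le8\alpha\big(\|Au\|^2+\|A'u\|^2\big)+5\alpha.\tag{B.3}$$
For a fixed $u\in\mathcal U$, Chebyshev's inequality gives $|\|A'u\|^2-\|u\|^2|\le\alpha$ with probability at least $1-\Gamma/(n\alpha^2)\ge1/2$. This bound and (B.3) together imply $|u^*Gu|\le45\alpha$.

Thus, if $A$ admits some $u\in\mathcal U$ with $|u^*Gu|>45\alpha$, then (B.3) fails with conditional probability at least $1/2$. Such matrices $A$ therefore have probability at most $n^{-2}$. For all other $A$, polarization gives $|u^*Gu'|\le90\alpha=\delta$ for $u,u'\in\mathcal U$. ∎

## Appendix C: Proofs for Section 3

### C.1 Proof of Theorem 2

**Step 1: constants and the good event.** Choose, in this order,
$$\eta=\frac\varepsilon{100},\quad c_1=\frac\eta{2\log(3/\eta)},\quad H=\frac{8B}{\eta\rho},\quad c_2=\frac{H^2e^{H/2}}4,\quad Q=\lceil c_2e^{c_2/c_1}\rceil,$$
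$$L=1+\frac{BQ}{B-1},\quad\gamma=\frac1{L+2/\eta},\quad\delta=\frac{\rho\gamma}6,\quad\kappa=\min\{\eta^2,\delta^4/\mathrm C\},$$
where $\mathrm C$ is the constant in Theorem 1. Finally take $C_0$ large in terms of these constants and $\mu$. By (3.3), $n\ge2\mu K\Lambda\ge C_0$, so $n$ is also large. Put
$$\ell=\log(2n),\quad m=\kappa K/\ell,\quad s=\sqrt{2\mu\Lambda/n},\quad R_t=(1+3\eta)B\sqrt K\lambda_t.$$
Throughout, we consider only steps from $t$ to $t+1$ with $\lambda_{t+1}\ge\lambda_{\min}$. Since $\sqrt{2/(2+\varepsilon)}\le1-16\eta$, condition (3.3) and the definition of $\lambda_{\min}$ give
$$sR_t\le(1-13\eta)\lambda_{t+1},\qquad\|\vartheta\|_\infty+2s\sigma\le\eta\lambda_{\min}.\tag{C.1}$$

Let $\mathcal E$ be the event that (2.1) holds, $\|e\|\le\sigma$ and $\|A^*e\|_\infty\le\eta\lambda_{\min}$. Theorem 1 applies by the choice of $\kappa$ and $C_0$. Together with Lemma 6 for $Y_i=a_{ij}e_i$, it gives
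$$\Pr(\mathcal E^c)\le n^{-2}+5de^{-\Lambda}/\eta+\Pr(\|e\|>\sigma).$$
Here $de^{-\Lambda}=(2n)^{-C_0}$. On $\mathcal E$, every $v\in\mathbb C^S$ with $\|v\|\le R_t$ satisfies
$$B\sqrt K\lambda_{t+1}+\|\xi(v)_S\|\le B\sqrt K\lambda_{t+1}+\delta R_t+\eta\sqrt K\lambda_{t+1}\le R_{t+1}.\tag{C.2}$$

**Step 2: the case $K<c_1\Lambda$.** The unit sphere of $\mathbb C^S$ has an $\eta$-net of size at most $(3/\eta)^{2K}\le e^{\eta\Lambda}$. For each net point $v$ and each $j\notin S$, apply Lemma 6 with $Y_i=a_{ij}a_i^*v$, $W=(1+\eta)n\mu$ and $x=(1+\eta)\Lambda$. On $\mathcal E$, outside an event of probability $5de^{-\Lambda}/\eta$, we obtain
$$\|(Gv)_{S^c}\|_\infty\le\frac{(1+\eta)^2}{1-\eta}\,s\|v\|\qquad\text{for all }v\in\mathbb C^S.$$
Suppose that $x^t\in\mathbb C^S$ and $\|x^t-x^\star\|\le R_t$, as is true for $t=0$. By (C.1), $|b_j^{t+1}|<\lambda_{t+1}$ off $S$, so $x^{t+1}\in\mathbb C^S$. Thresholding moves each entry by at most $B\lambda_{t+1}$, so (C.2) gives $\|x^{t+1}-x^\star\|\le R_{t+1}$. This proves the theorem in this case.

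From now on, $K\ge c_1\Lambda\ge\ell$.

**Step 3: a smoothed iteration on $S$.** Divide $[1,B]$ into $Q$ equal cells, and define
$$\psi_j^t(z)=z\,\Pr\big(\theta_j^t\lambda_t<|z|\ \big|\ \text{the cell of }\theta_j^t\big).$$
The probability is a ramp in $|z|$ of slope $Q/((B-1)\lambda_t)$, and it equals $1$ beyond $B\lambda_t$. Hence $\psi_j^t$ is $L$-Lipschitz and $|\psi_j^t(z)-z|\le B\lambda_t$. Applying these maps coordinatewise, define
$$v^0=-x^\star,\qquad v^t=\psi^t\big(x^\star+\xi(v^{t-1})\big)_S-x^\star.$$
By (C.2), $\|v^t\|\le R_t$ on $\mathcal E$.

The cells are independent of the data, so we may condition on them and apply Proposition 5. By (C.1), we have $sV\le\lambda_{t+1}$, and the right side of (4.2) is at most $(1-3\eta)\lambda_{t+1}$. By (2.1), $\|Au\|\le\sqrt2\|u\|_{S,m}$ for all $u$. Therefore
$$\|A^*g\|_*\le3D=\frac{192L}{\eta\rho}\,sV\sqrt{\frac K{2\Lambda}}\le\frac{192L}{\eta\rho\sqrt{2\kappa C_0}}\sqrt m\,\lambda_{t+1}\le\delta\sqrt m\lambda_t.$$
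So for each fixed $t$, on $\mathcal E$ and outside an event of probability $20de^{-\Lambda}/\eta$,
$$\xi(v^t)=f+h\ \text{ off }S,\qquad\|f\|_\infty\le(1-3\eta)\lambda_{t+1},\qquad\|h\|_*\le\delta\sqrt m\lambda_t.\tag{C.3}$$

**Step 4: the rounding error.** Let $\zeta^0=0$ and $\zeta^t=(x^t-\psi^t(b^t))_S$. Given the data and the thresholds of earlier iterations, the coordinates of $\zeta^t$ are independent and centered. Each is bounded by $B\lambda_t$ and is nonzero with probability at most $1/Q$. We claim that for each fixed $t$, outside an event of probability $6n^{-3}+8de^{-\Lambda}$,
$$\|(G\zeta^t)_S\|\le\delta\sqrt m\lambda_t,\qquad\|(G\zeta^t)_{S^c}\|_\infty\le\eta\lambda_{t+1}.\tag{C.4}$$

Let $X$ be the real or imaginary part of $\zeta^t/(B\lambda_t)$. Lemma 8 gives
$$\|G_{SS}X\|\le\mathrm C\sqrt{m/\kappa}\,\Big(C_0^{-1/2}+\sqrt{\mu\ell^3/n}\Big).$$
This proves the first bound when $C_0$ is large.

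For the second bound, let $u\in\mathbb R^S$ be independent of the data, with independent entries equal to $\pm1$ with probability $1/(2Q)$ each and to $0$ otherwise. A convex function $P$ on $[-1,1]$ satisfies
$$P(z)\le P(0)+z_+\big(P(1)-P(0)\big)+z_-\big(P(-1)-P(0)\big).$$
Conditionally, $\mathbb E(X_j)_+=\mathbb E(X_j)_-\le1/(2Q)$, and $P(1)+P(-1)\ge2P(0)$. Replacing one coordinate at a time, we see that the conditional mean of any convex function of $X$ is at most its mean at $u$.

Fix $j\notin S$, a number $\omega$ with $\omega^4=1$, and a value of $u$ with $N$ nonzeros. The variables $a_{ij}a_i^*u$ are centered, are bounded by $\mu K$, and have second moment at most $\mu N$. From $e^z\le1+z+z^2e^{|z|}/2$ and $n\ge2\mu K\Lambda$, we get
$$\mathbb E_A\exp\big(H\Lambda\operatorname{Re}(\omega(Gu)_j)\big)\le\exp(c_2N\Lambda/K).$$
Now average over $N\sim\mathrm{Bin}(K,1/Q)$, and use $\Lambda/K\le1/c_1$ and the choice of $Q$:
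$$\mathbb E\exp\big(H\Lambda\operatorname{Re}(\omega(GX)_j)\big)\le\exp\Big(\frac KQ\big(e^{c_2\Lambda/K}-1\big)\Big)\le e^\Lambda.$$
Thus $\operatorname{Re}(\omega(GX)_j)>2/H$ has probability at most $e^{-\Lambda}$. A union bound over $j$, $\omega$ and the two choices of $X$ gives $|(G\zeta^t)_j|\le8B\lambda_t/H=\eta\lambda_{t+1}$. This proves (C.4).

**Step 5: few iterations need these estimates.** Let $x,z\in\mathbb C$ and $\chi\in[0,1]$, with $\chi=1$ if $|x+z|>B\lambda$. Then
$$|\chi\cdot(x+z)-x|\le3|z|+|x|\,\mathbf 1\{|x|\le2B\lambda\}.\tag{C.5}$$
Indeed, the left side is at most $|z|+(1-\chi)|x|$, and if $\chi<1$ and $|x|>2B\lambda$, then $|x|\le2|z|$. Inequality (C.5) applies both to $\psi_j^t$ and to the rule (3.2).

Define deterministic numbers
$$k_t=\Big(\sum_j|x_j^\star|^2\,\mathbf 1\{|x_j^\star|\le2B\lambda_t\}\Big)^{1/2},\qquad U_0=\sqrt K,\qquad U_t=\frac{U_{t-1}}2+\frac{k_t+\sqrt K\lambda_{\min}}{\lambda_t}.$$
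We have $\|v^0\|\le U_0\lambda_0$ and $3\delta\le\rho/2$. By induction, on $\mathcal E$,
$$\|v^t\|\le3\|\xi(v^{t-1})_S\|+k_t\le U_t\lambda_t\qquad(t\ge1).\tag{C.6}$$
Summing a geometric series for each coordinate gives $\sum_tk_t^2/\lambda_t^2\le4B^2K/(1-\rho^2)$. Similarly, $\sum_t\lambda_{\min}^2/\lambda_t^2\le1/(1-\rho^2)$ over the times considered. Hence $\sum_tU_t^2\le\mathrm CB^2K/(1-\rho^2)$.

Call $t$ *active* if $U_t>\sqrt m$. The set of active times is deterministic and contains $0$. Its size is at most $\mathrm CB^2\ell/(\kappa(1-\rho^2))\le n$. Therefore, with probability at least $1-1/n-\Pr(\|e\|>\sigma)$, the event $\mathcal E$ occurs and (C.3) and (C.4) hold at all active times. We work on this event.

**Step 6: induction.** Put $\Delta^t=x^t-x^\star-v^t-\zeta^t$. We prove that
$$\|\Delta^t\|_{S,m}\le\sqrt m\lambda_t,\qquad\big\|\big(b^t-x^\star-\xi(v^{t-1})\big)_S\big\|\le\sqrt m\lambda_t,\tag{C.7}$$
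where the second bound is asserted for $t\ge1$. Note that $\Delta^0=0$. Assuming (C.7) at time $t$, we first show that
$$\big\|\big(b^{t+1}-x^\star-\xi(v^t)\big)_S\big\|\le6\delta\sqrt m\lambda_t,\tag{C.8}$$
$$b^{t+1}=f'+h'\ \text{ off }S,\qquad\|f'\|_\infty\le(1-2\eta)\lambda_{t+1},\qquad\|h'\|_*\le6\delta\sqrt m\lambda_t.\tag{C.9}$$

*Case 1: $t$ is active.* We have $b^{t+1}=x^\star+\xi(v^t)+G\Delta^t+G\zeta^t$. Both claims follow from (2.1), (C.3) and (C.4), with $f'=f+(G\zeta^t)_{S^c}$ and $h'=h+G\Delta^t$.

*Case 2: $t$ is not active.* By (C.5)–(C.7), $\|v^t\|\le\sqrt m\lambda_t$ and $\|x_S^t-x^\star\|\le4\sqrt m\lambda_t$. Since $x^t$ and $\Delta^t$ agree off $S$, we get $\|x^t-x^\star\|_{S,m}\le5\sqrt m\lambda_t$. Applying (2.1) to $x^t-x^\star-v^t$ gives (C.8). For (C.9), take $f'=A^*e$ and $h'=G(x^t-x^\star)$.

Now $6\delta\lambda_t=\gamma\lambda_{t+1}$, so (C.8) gives the second bound in (C.7) at time $t+1$. Since
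$$\Delta_S^{t+1}=\Big(\psi^{t+1}(b^{t+1})-\psi^{t+1}\big(x^\star+\xi(v^t)\big)\Big)_S,$$
it also gives $\|\Delta_S^{t+1}\|\le L\gamma\sqrt m\lambda_{t+1}$. By (C.9) and Lemma 7, $x^{t+1}$ has at most $m$ nonzeros off $S$, and $\|\Delta_{S^c}^{t+1}\|_{S,m}\le2(\gamma/\eta)\sqrt m\lambda_{t+1}$. Since $(L+2/\eta)\gamma=1$, the induction closes.

Finally, (C.2) and (C.7) give
$$\|x^t-x^\star\|\le B\sqrt K\lambda_t+\|\xi(v^{t-1})_S\|+2\sqrt m\lambda_t\le(1+5\eta)B\sqrt K\lambda_t.$$
Together with $m\le K/\ell$, this proves (3.4). ∎

### C.2 Proof of Theorem 3

Follow Appendix C.1 with the given $L$ and with $\psi_j^t(z)=\lambda_t\varphi(z/\lambda_t)$. Then $\zeta^t=0$, so (C.4) is trivial and Steps 2 and 4 are not needed. In place of Step 5, declare all $t<T$ active. The union bound for (C.3) costs $20Tde^{-\Lambda}/\eta=20(2n)^{-C_0}/\eta$. Only Case 1 occurs in Step 6. The rest of that step uses only the Lipschitz bound and the three assumed properties of $\varphi$. ∎

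### C.3 Proof of Theorem 4

Choose $\gamma>0$ with $\tau:=B(1+2\gamma)+\gamma<\sqrt{2/c}$, and put $u=A^*y$. The following four statements hold with probability tending to one.

(i) *$|u_j-1|\le\gamma$ for all $j\in S$.* The number $n(u_j-1)$ is a sum of $n(K-1)$ independent signs. Hoeffding's inequality bounds the failure probability by $2Ke^{-\gamma^2n/(2K)}\to0$. The same holds for every fixed tolerance, so $\|y\|^2=\sum_{j\in S}u_j=(1+o(1))K$.

(ii) *$\|u\|_\infty\le M$ for a constant $M$.* Given the columns in $S$, the variables $u_j=\sum_ia_{ij}y_i/\sqrt n$, $j\notin S$, are independent Rademacher sums. Their variance is $w=(1+o(1))/(c\log d)$, and Hoeffding's inequality applies again.

(iii) *At least $2m+1$ indices $j\notin S$ have $u_j>\tau$.* We use Kolmogorov's converse exponential inequality [LT91, Lemma 8.1]. Consider a sum of independent centered variables bounded by $r$, with total variance $w$. If $\tau^2/w\to\infty$ and $\tau r/w\to0$, the sum exceeds $\tau$ with probability at least $\exp(-(1+o(1))\tau^2/(2w))$.

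Here $r\le2\sqrt{K\log n}/n$ with probability tending to one, so $\tau r/w=O(\sqrt{\log n/K})\to0$. The number of such indices is therefore conditionally binomial with mean at least $d^{1-c\tau^2/2-o(1)}$, which is much larger than $K$.

(iv) *The restricted isometry constant $\delta_{4m}$ is $o(1)$.* Sign matrices satisfy $\delta_k=O(\sqrt{k\log d/n})$ [BDDW08], and $m=o(K)$.

Suppose that $x^{t-1}$ is $2m$-sparse with $\|x^{t-1}\|\le2M\sqrt m$, as is true for $x^0$. We have $b^t=u+Gx^{t-1}$. By (iv), any $2m$ entries of $Gx^{t-1}$ have norm $o(\sqrt m)$. In particular, fewer than $m$ of its entries exceed $\gamma$ in modulus.

By (iii), more than $m$ entries of $b^t$ off $S$ then exceed $B(1+2\gamma)$ in modulus. If $x^t$ has at most $m$ nonzeros off $S$, one of these entries is set to zero, so $\lambda_t>1+2\gamma$. By (i), at most $m$ entries in $S$ survive. Thus $x^t$ is $2m$-sparse, and (ii) gives $\|x^t\|\le M\sqrt{2m}+o(\sqrt m)\le2M\sqrt m$. This completes the induction. ∎

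## Appendix D: Proofs for Section 4

### D.1 Proof of Proposition 5

Write
$$r_i(v)=e_i-a_i^*v,\qquad\xi_i(v)=v+a_ir_i(v),$$
so that $\xi(v)=\frac1n\sum_i\xi_i(v)$. Put $s=\sqrt{2\mu\Lambda/n}$.

**Step 1: two disjoint schedules.** Let $p=\eta^2/32$ and $p_k=2^{k-t-1}p$. A *schedule* is a sequence of random sets $J_1,\dots,J_t\subset\{1,\dots,n\}$ in which all events $\{i\in J_k\}$ are independent, with probabilities $p_k$. A given index is used by a schedule with some probability $p'\le p<1/2$.

We couple two schedules, independently of the data. Independently for each $i$, decide that it is used only by the first, only by the second, or by neither, with probabilities $p'$, $p'$ and $1-2p'$. If it is used, draw its pattern of memberships conditionally on being used. Each marginal is a schedule, and the sets $I$ and $I'$ of used indices are disjoint.

Let $\Pi_R$ be the projection onto the ball of radius $R$. From the first schedule define
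$$w^0=v^0,\qquad w^k=\Pi_{R_k}\Phi_k\Big(\frac1{np_k}\sum_{i\in J_k}\xi_i(w^{k-1})_S\Big),\qquad w=w^t.$$
Define $w'$ in the same way from the second schedule. Both vectors have norm at most $R_t$. Given the schedules, $w$ depends only on the samples in $I$, and $w'$ only on those in $I'$.

**Step 2: both runs end near $v^t$.** Fix data satisfying (4.1), and take expectations over the schedules. Put $V_k=(1+\delta)R_k+\sigma$. Every $v\in\mathbb C^S$ with $\|v\|\le R_k$ satisfies
$$\frac1n\sum_i|r_i(v)|^2\le V_k^2,\qquad\frac1n\sum_i\|\xi_i(v)_S\|^2\le4\mu KV_k^2.\tag{D.1}$$
Given $J_1,\dots,J_{k-1}$, the argument of $\Phi_k$ has mean $\xi(w^{k-1})_S$ and total variance at most $4\mu KV_{k-1}^2/(np_k)$. The projection is nonexpansive and fixes $v^k$. Hence $z_k=\mathbb E\|w^k-v^k\|^2$ obeys
$$z_k\le L^2\delta^2z_{k-1}+\frac{4L^2\mu KV_{k-1}^2}{np_k},\qquad z_0=0.$$
Since $V_{k-1}\le\rho^{k-1-t}V$ and $2L^2\delta^2/\rho^2\le1/2$,
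$$z_t\le\frac{8L^2\mu KV^2}{np\rho^2}\sum_{l\ge0}\Big(\frac{2L^2\delta^2}{\rho^2}\Big)^l\le\frac{D^2}8.$$
The same bound holds for $w'$. Four applications of Markov's inequality show that, with probability at least $1/2$,
$$\|w-v^t\|\le D,\quad\|w'-v^t\|\le D,\quad|I|\le8pn,\quad\sum_{i\in I}|r_i(v^t)|^2\le8pnV^2.\tag{D.2}$$
The hypothesis on $n$ gives $D\le\eta V/3$. So (D.2) implies
$$\Big(\sum_{i\in I}|r_i(w')|^2\Big)^{1/2}\le\sqrt{8pn}\,V+\sqrt{2n}\,D\le\eta\sqrt n\,V.$$
Together with (D.1), we obtain
$$\sum_{i\notin I}|r_i(w)|^2\le nV^2,\qquad\sum_{i\in I}|r_i(w')|^2\le\eta^2nV^2,\qquad|I|\le\eta^2n.\tag{D.3}$$

**Step 3: fresh samples.** Now let both the data and the schedules be random. Let $\mathcal B$ be the event that (D.3) holds but, for some $j\notin S$, one of the following bounds fails:
$$\Big|\sum_{i\notin I}a_{ij}r_i(w)\Big|\le(n-|I|)|\vartheta_j|+(1+\eta)nsV,$$
$$\Big|\sum_{i\in I}a_{ij}r_i(w')\Big|\le|I|\,|\vartheta_j|+(1+\eta)\eta nsV.$$

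For the first bound, condition on the schedules and on the samples in $I$. The summands are then i.i.d., with mean $\vartheta_j$ and second moment at most $\mu V^2$. Lemma 6 applies with $W=n\mu V^2$ and $x=\Lambda$.

For the second bound, condition on schedules with $|I|\le\eta^2n$ and on the samples in $I'$. Since $I\cap I'=\emptyset$, Lemma 6 applies with $W=\eta^2n\mu V^2$. A union bound gives $\Pr(\mathcal B)\le10de^{-\Lambda}/\eta$.

**Step 4: the correction.** Suppose that (4.1) and (D.2) hold and that $\mathcal B$ does not occur. Define
$$g_i=\frac1{\sqrt n}\begin{cases}a_i^*(w-v^t),&i\notin I,\\ a_i^*(w'-v^t),&i\in I.\end{cases}$$
Then $\|g\|^2\le2(1+\delta)D^2\le4D^2$. The vector $\sqrt n(e-Av^t-g)$ has entries $r_i(w)$ off $I$ and $r_i(w')$ on $I$. Adding the two bounds of Step 3 gives (4.2).

The existence of such a $g$ is a property of the data alone. If the data satisfy (4.1) and no such $g$ exists, then by Step 2 the event $\mathcal B$ has conditional probability at least $1/2$. Such data therefore have probability at most $2\Pr(\mathcal B)\le20de^{-\Lambda}/\eta$. ∎

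## References

- [BD09] T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 2009.
- [BDDW08] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
- [BIK26] W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.
- [BLLMR19] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. *FOCS*, 2019.
- [BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- [Bou14] J. Bourgain. An improved estimate in the restricted isometry problem. *Geometric Aspects of Functional Analysis*, 2014.
- [CP11] E. Candès and Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inf. Theory*, 2011. arXiv:1011.3854.
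- [CRT06] E. Candès, J. Romberg and T. Tao. Robust uncertainty principles. *IEEE Trans. Inf. Theory*, 2006.
- [DC20] L. Ding and Y. Chen. Leave-one-out approach for matrix completion: primal and dual analysis. *IEEE Trans. Inf. Theory*, 2020.
- [Del09] B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.*, 2009.
- [DT09] D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.
- [Fou11] S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM J. Numer. Anal.*, 2011.
- [FR12] A. Fletcher and S. Rangan. Orthogonal matching pursuit: a Brownian motion analysis. *IEEE Trans. Signal Process.*, 2012.
- [HR16] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.
- [IK14] P. Indyk and M. Kapralov. Sample-optimal Fourier sampling in any constant dimension. *FOCS*, 2014.
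- [KR08] S. Kunis and H. Rauhut. Random sampling of sparse trigonometric polynomials II. *Found. Comput. Math.*, 2008.
- [LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [MWCC20] C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.
- [NSW19] V. Nakos, Z. Song and Z. Wang. (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless. *FOCS*, 2019.
- [NT09] D. Needell and J. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.*, 2009.
- [RV08] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.
- [Sch86] A. Schick. On asymptotically efficient estimation in semiparametric models. *Ann. Statist.*, 1986.
- [SL18] J. Shen and P. Li. A tight bound of hard thresholding. *J. Mach. Learn. Res.*, 2018. arXiv:1605.01656.
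- [Wai09] M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming. *IEEE Trans. Inf. Theory*, 2009.
- [Zha02] T. Zhang. Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.*, 2002.
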